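# Tight Worst-Case Bounds on Quantum Sample Complexity of Measurement Classes with Delayed Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies supervised learning from quantum states that must be measured before their binary labels are revealed. The shadow-based learner of Heidari and Szpankowski works under this constraint. It uses $O(V\epsilon^{-2}\log(m/\delta))$ samples for a class with $m$ extreme points and squared shadow norm at most $V$, where $V\ge1$. We prove that this bound is optimal in the worst case for every $V\le m$ and all small $\epsilon,\delta$, when the dimension is unrestricted. The lower bound holds even if the learner knows the class, measures all samples jointly, and outputs an arbitrary predictor. In particular, $m$ predictors can require $\Theta(m\log m)$ samples, although $O(\log^2m)$ suffice when the labels arrive first. In dimension $d$, the Hilbert–Schmidt form $O(d\epsilon^{-2}\log m)$ of the bound is optimal for $d\le\log_2m\le d^2$, small $\epsilon$ and constant confidence. We also give an explicit class on $O(t^2)$ qubits for which delaying the labels raises the sample complexity from $\mathrm{poly}(t)$ to $2^{\Omega(t)}$.

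## I. Introduction

In quantum probably approximately correct (QPAC) learning [2], a learner receives quantum states with classical labels. It must find a measurement that predicts labels nearly as well as the best member of a concept class $\mathcal C$. Testing each member on fresh samples costs $O(|\mathcal C|\log|\mathcal C|)$ samples. The quantum shadow risk minimization (QSRM) algorithm of Heidari and Szpankowski [1] costs $O(V_{\mathcal C^*}\log|\mathcal C^*|)$. Here $\mathcal C^*$ is the set of extreme points of the convex closure of $\mathcal C$, and $V_{\mathcal C^*}$ is a squared shadow norm.

The factor $V_{\mathcal C^*}$ has no classical counterpart and can be exponential in the number of qubits. It is avoidable: threshold search [4] learns any finite class from $O(\log^2|\mathcal C|)$ samples. That method uses two resources which QSRM does not. It measures many samples jointly, and *its measurement depends on their labels*. QSRM first needs the labels after every quantum state has been destroyed.

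This feature of QSRM is useful. A label may come from a later experiment or a long classical computation, and so arrive after the state has decohered. We ask how far the bound of [1] can be improved while keeping this feature, if arbitrary joint measurements are allowed. In the worst case, it can be improved by only a constant factor.

### A. Main Contributions

We call a learner *label-blind* if it completes its measurement before reading the labels.

**Optimality of the shadow-norm bound.** For $1\le V\le m$ and small $\epsilon,\delta$, we construct a class of size $m$ with $V_{\mathcal C^*}\le V$ on which every label-blind learner needs $\Omega(V\epsilon^{-2}\log(m/\delta))$ samples (Theorem 1). This matches [1] in all four parameters. The class depends on these parameters, and its dimension is finite but very large.

**Bounded Hilbert–Schmidt norm.** We show that joint label-blind measurements obey a Fisher information bound of single-copy type. It gives the tight bound $\Omega(d\epsilon^{-2}\log m)$ in dimension $d$ when $d\le\log_2m\le d^2$ and $\epsilon$ is small (Theorem 2). Learning all two-outcome measurements then takes $\Theta(d^3/\epsilon^2)$ samples, compared with $O(d^2/\epsilon^2)$ when the labels arrive first.

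**Explicit classes.** We obtain superpolynomial separations on few qubits, with classically controlled Pauli measurements and noiseless labels (Theorem 3). We also give a class on which joint label-blind measurements are exponentially better than separable ones (Proposition 1). Thus no general simulation reduces our model to the single-copy one, and the lower bound cannot hold for every class.

## II. Model Formulation

**Notations:** Logarithms are natural unless marked, and $[n]=\{1,\dots,n\}$. On a space $\mathcal H$ of dimension $d$, let $\tau=\operatorname{tr}/d$ and $\|A\|_\tau=\tau(A^\dagger A)^{1/2}$. The operator norm is $\|A\|$. A *contraction* means a Hermitian operator of norm at most one, and a *reflection* is a contraction with square $I$. We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $u$ for the uniform law on $\{\pm1\}^n$.

### A. Quantum Learning Model

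The samples $(|\phi_k\rangle,y_k)$, $k\in[n]$, are drawn independently from an unknown distribution $D$, with $y_k\in\{\pm1\}$. A predictor is a POVM $\{(I+H)/2,(I-H)/2\}$, which we identify with the contraction $H$. Its error probability is
$$L_D(H)=\tfrac12\big(1-\operatorname{tr}(H\Delta)\big),\qquad \Delta=\mathbb E\big[y\,|\phi\rangle\langle\phi|\big].$$

**Definition 1.** A *label-blind learner* consists of a POVM $\{E_w\}$ on $\mathcal H^{\otimes n}$ and a map from $(w,y_1,\dots,y_n)$ to a contraction $\hat H$. Both may depend on $\mathcal C,\epsilon,\delta$. We denote by $n^{\rm b}_{\mathcal C}(\epsilon,\delta)$ the least $n$ for which some such learner satisfies, for every $D$,
$$\Pr\Big[L_D(\hat H)\le\inf_{H\in\mathcal C}L_D(H)+\epsilon\Big]\ge1-\delta .$$

The output need not lie in $\mathcal C$. The record $w$ has unlimited length and includes any private randomness. We use discrete notation for $w$. For continuous outcomes, the same proofs apply to the density of the POVM with respect to its trace.

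### B. Related Works on Shadow-Based Learning

A shadow ensemble is a random orthonormal basis $\mathcal B$ for which the map $\Gamma[O]=\mathbb E\sum_{v\in\mathcal B}\langle v|O|v\rangle\,|v\rangle\langle v|$ is invertible. For our loss, the quantities of [1], [3] are
$$\|O\|^2_{\rm shadow}=\Big\|\mathbb E\sum_{v\in\mathcal B}\langle v|\Gamma^{-1}[O]|v\rangle^2\,|v\rangle\langle v|\Big\|,\qquad V_{\mathcal C^*}=\tfrac14\max_{H\in\mathcal C^*}\|H-\tau(H)I\|^2_{\rm shadow}.$$

**Fact 1** ([1], [3]). If $\mathcal C^*$ is finite, then for every ensemble,
$$n^{\rm b}_{\mathcal C}(\epsilon,\delta)=O\Big(\frac{V_{\mathcal C^*}+1}{\epsilon^2}\log\frac{|\mathcal C^*|}{\delta}\Big).$$
For the Haar and Clifford ensembles, $V_{\mathcal C^*}\le\max_{H\in\mathcal C^*}\operatorname{tr}H^2\le d$.

We use the median-of-means estimator of [3] here, so that the bound is valid at every accuracy. The added constant accounts for the variance of the label.

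**Fact 2** ([4]). For fixed $\epsilon,\delta$, a learner whose measurement may depend on the labels learns any class of size $m\ge2$ from $O(\log^2m)$ samples, in any dimension.

This is threshold search applied to the loss observables over a grid of thresholds. See [5, Appendix A] and [6] for recent advances on the underlying selection and estimation problems.

The closest lower bounds restrict the learner in other ways. Huang, Kueng and Preskill [3] prove optimality of classical shadows among fixed single-copy measurements. Later bounds cover adaptive single-copy measurements, and limited memory or batch size [7], [8]. Das and Magner [9] separate single-copy from entangled rules for learning all two-outcome measurements. Svetlichnyy [10] allows joint measurements but withholds the observable. In our model the class is known and all samples are measured together.

Closest in motivation are the measure-first protocols of Gyurik, Molteni and Dunjko [11]. There each example, including the test state, is separately compressed to polynomially many bits, and the hardness comes from compressing the test state. Our learner applies an arbitrary quantum measurement to the test state, so the obstruction lies entirely in training. Related constraints appear in discrimination with post-measurement information [12], bounded-quantum-storage cryptography [13], and label-non-adaptive statistical queries [14]. We are not aware of an earlier bound for Definition 1 that exceeds the classical order $\epsilon^{-2}\log(|\mathcal C|/\delta)$.

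## III. Main Results

We first express the learner's data in terms of measurements on a single entangled state. We then state the bounds.

### A. Measuring Before the Labels

For a contraction $A$, let $D_A$ be the following distribution. Draw $|\phi\rangle$ uniformly from an eigenbasis of $A$, and draw a label whose mean is the corresponding eigenvalue. Then
$$L_{D_A}(H)=\tfrac12\big(1-\tau(HA)\big).\tag{1}$$
The unlabeled state is always $I/d$. Our lower bounds use only these distributions, so additional unlabeled samples would not help.

Put $q(w)=\operatorname{tr}(E_w)/d^n$ and $\Psi_w=E_w/\operatorname{tr}E_w$. Under $D_A$, the learner's data have law
$$\mathbb P_A(w,y)=q(w)\,\mu_{\Psi_w,A}(y),\qquad \mu_{\Psi,A}(y):=\operatorname{tr}\Big[\Psi\bigotimes_{k=1}^n\frac{I+y_kA}{2}\Big].\tag{2}$$
Given $w$, the labels are thus distributed as the outcomes of measuring $A$ on each part of $\Psi_w$. Also $\mathbb P_0=q\times u$.

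Let $T_\theta$ flip each bit independently with probability $(1-\theta)/2$. Then $\mu_{\Psi,\theta A}=T_\theta\mu_{\Psi,A}$. Write $K(\mu)=\mathrm{KL}(\mu\|u)$. The next lemma collects standard facts.

**Lemma 1.** Let $Y\sim\mu$ on $\{\pm1\}^n$, let $f_k=\mathbb E[Y_k\mid Y_1,\dots,Y_{k-1}]$, and let $0<\theta<1$. Then
$$K(\mu)\le\sum_k\mathbb Ef_k^2,\tag{3}$$
$$\mathrm{KL}(T_\theta\mu\|u)\le\theta^2K(\mu),\qquad \mathrm{KL}(u\|T_\theta\mu)\le\frac{\theta^2}{1-\theta^2}K(\mu).\tag{4}$$

*Proof.* The chain rule and $\mathrm{KL}\le\chi^2$ give (3). Let $h=\mu/u$. Hypercontractivity states that $\|T_\theta h\|_{1+s}\le\|h\|_{1+\theta^2s}$ for $s\ge0$, and reverse hypercontractivity gives the opposite inequality for $-1\le s\le0$ [18]. Differentiating at $s=0$ gives the first part of (4). At $s=-1$, Jensen's inequality gives
$$\mathbb E_u\log T_\theta h\ge\frac{\log\mathbb E_\mu h^{-\theta^2}}{1-\theta^2}\ge-\frac{\theta^2K(\mu)}{1-\theta^2}.\qquad\blacksquare$$

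We therefore need an uncertainty relation: for each relevant $\Psi$, the law $\mu_{\Psi,A}$ should have nearly maximal entropy for most $A\in\mathcal C$. Such relations are known when each system gets an independently chosen measurement [13]. Here the *same* $A$ is measured on every system. Measuring the first $k-1$ systems can therefore steer the $k$th toward an eigenstate of $A$. Controlling this effect is the main difficulty.

### B. Optimality of the Shadow-Norm Bound

**Theorem 1.** Let $m\ge4$ and $1\le V\le m$ be integers, let $0<\epsilon\le1/16$, and let $0<\delta\le1/4$. There is a class $\mathcal C=\mathcal C^*$ of $m$ projective measurements on a finite-dimensional space, with $V_{\mathcal C^*}\le V$ for a suitable ensemble, such that
$$n^{\rm b}_{\mathcal C}(\epsilon,\delta)\ge10^{-4}\,\frac{V}{\epsilon^2}\log\frac m\delta .$$

**Corollary 1.** For such $m,\epsilon,\delta$, the maximum of $n^{\rm b}_{\mathcal C}(\epsilon,\delta)$ over classes of size $m$ in all finite dimensions is $\Theta(m\epsilon^{-2}\log(m/\delta))$.

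*Proof.* Take $V=m$ for the lower bound. For the upper bound, test each predictor on its own batch and apply Hoeffding's inequality. $\blacksquare$

### C. Classes of Bounded Hilbert–Schmidt Norm

**Theorem 2.** There are absolute constants $c,M_0>0$ with the following property. For integers $d,M$ with $M_0\le M\le d^2$, there is a class $\mathcal C$ on $\mathbb C^d$ with $|\mathcal C|\le2^M$ such that, for all $0<\epsilon\le c$,
$$n^{\rm b}_{\mathcal C}(\epsilon,1/4)\ge c\,\frac{M\min\{d,M\}}{\epsilon^2}.$$

Every predictor on $\mathbb C^d$ has squared Hilbert–Schmidt norm at most $d$. For $M\ge d$, the theorem therefore matches Fact 1 with the standard ensembles.

**Corollary 2.** For $d^2\ge M_0$ and $\epsilon\le c$, the class of all two-outcome measurements on $\mathbb C^d$ has $n^{\rm b}_{\mathcal C}(\epsilon,1/4)=\Theta(d^3/\epsilon^2)$.

*Proof.* A learner for this class also learns every subclass, so the lower bound is the case $M=d^2$. For the upper bound, the Haar shadows $\hat\rho=(d+1)|v\rangle\langle v|-I$ are unbiased and satisfy $\operatorname{tr}\hat\rho^2\le2d^2$. Hence $\hat\Delta=\frac1n\sum_ky_k\hat\rho_k$ obeys $\mathbb E\|\hat\Delta-\Delta\|_1^2\le2d^3/n$ in trace norm. The predictor $\operatorname{sgn}\hat\Delta$ has excess loss at most $\|\hat\Delta-\Delta\|_1$, and Markov's inequality completes the proof. $\blacksquare$

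When the labels arrive first, tomography of the labeled state uses $O(d^2/\epsilon^2)$ samples [16].

### D. Explicit Concept Classes

**Theorem 3.** For every integer $t\ge2$, there is an explicit class of projective measurements with
$$n^{\rm b}_{\mathcal C}(\epsilon,1/4)>\tfrac1{16}(3/2)^t\qquad\text{for all }\epsilon<1/2,$$
even under the promise that some member has zero loss. The class can be chosen with either

(a) $2t^2+3t$ qubits and $\log|\mathcal C|=O(t^2\log t)$, or

(b) $17t$ qubits and $\log|\mathcal C|=2^{O(\sqrt{t\log t})}$.

By Fact 2, at fixed accuracy these classes need only $\mathrm{poly}(t)$ and $2^{o(t)}$ samples, respectively, when the labels arrive first.

Joint label-blind measurements can nevertheless be powerful on particular classes. Let $W_a$, $a\in\mathbb F_3^{2t}$, be the Weyl operators on $t$ qutrits.

**Proposition 1.** The class $\mathcal C=\{\pm(W_a+W_a^\dagger)/2:a\ne0\}$ has $n^{\rm b}_{\mathcal C}(\epsilon,1/4)=O(t/\epsilon^6)$. For $\epsilon<1/4$ and $\delta=1/4$, a label-blind learner whose POVM elements are fully separable across samples needs at least $(3^t+1)/8$ samples.

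## IV. Proof of the Main Results

Two of the constructions include a *type register* $\mathbb C^N$, with respect to whose standard basis every concept is block diagonal. Splitting each $E_w$ into its diagonal blocks does not change the law of the original outcome and the labels. We may therefore assume that $\Psi_w$ has definite types $x_1,\dots,x_n$. Under $q$ these are independent and uniform, so two of them coincide with probability at most $n^2/(2N)$.

### A. Proof of Theorem 1

We construct observables that cannot be steered from a system of bounded dimension. Samples of successive types will carry such observables in rapidly growing dimensions.

**Fact 3** (Haagerup and Thorbjørnsen [19]). Let $\lambda$ be the left regular representation of a finitely generated free group. There are finite-dimensional unitary representations $\pi_i$ such that $\|\pi_i(z)\|\to\|\lambda(z)\|$ for every $z$ in the group algebra.

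It follows that $\limsup_i\|\pi_i(z)\|\le\|\lambda(z)\|$ for matrices $z$ over the group algebra. Indeed, the $\pi_i$ define a $*$-homomorphism from the reduced group $C^*$-algebra to bounded matrix sequences modulo null sequences, and $*$-homomorphisms are completely contractive.

**Lemma 2.** For all $V,\ell\ge1$, there are reflections $R_1,\dots,R_V$ on a finite-dimensional space such that
$$\sum_{b=1}^V\big(2R_b\otimes F_b-I\otimes F_b^2\big)\le5I\tag{5}$$
for all contractions $F_1,\dots,F_V$ on a space of dimension at most $\ell$.

*Proof.* Let $g_1,\dots,g_V$ be free generators. For a unitary representation $\pi$, put
$$R_b=|0\rangle\langle1|\otimes\pi(g_b)+|1\rangle\langle0|\otimes\pi(g_b^{-1}),$$
and let $S_\pi(F)$ be the left side of (5).

For $\pi=\lambda$ we use the first-letter decomposition of Haagerup and Pisier [20]. Let $Q_b$ project onto the span of the vectors $|0,h\rangle$ whose reduced word $h$ begins with $g_b$, together with the vectors $|1,h\rangle$ whose word begins with $g_b^{-1}$. These projections are mutually orthogonal. The reflection $R_b$ exchanges $|1,h\rangle$ and $|0,g_bh\rangle$, and exactly one of these lies in the range of $Q_b$. Thus $Q_bR_b+R_bQ_b=R_b$, and
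$$0\le(2Q_b\otimes I-R_b\otimes F_b)^2=4Q_b\otimes I-2R_b\otimes F_b+I\otimes F_b^2 .$$
Summing over $b$ gives $S_\lambda(F)\le4I$.

For every $\pi$, the operator $S_\pi(F)+3VI$ is positive, so its norm is the top of its spectrum. Fact 3 therefore gives $S_{\pi_i}(F)\le4.5\,I$ for each fixed $F$ and all large $i$. The tuples of $\ell\times\ell$ contractions form a compact set, on which $S_\pi$ is Lipschitz uniformly in $\pi$. A finite net then gives (5) for all tuples at one large $i$. Smaller dimensions follow by padding with zeros. $\blacksquare$

**The class.** Set $n_0=\lceil V\epsilon^{-2}\log(m/\delta)\rceil$ and $N=Vn_0^2$. It suffices to consider learners with $n\le n_0$. Choose a surjection $b:[m]\to[V]$ whose fibers have size at most $2m/V$.

Let $\mathcal G$ consist of $m+V$ qubits. Let $Z_j$ be Pauli $Z$ on qubit $j\le m$. Let $\gamma_1,\dots,\gamma_V$ be pairwise anticommuting reflections on the other $V$ qubits, and put $P_j=Z_j\otimes\gamma_{b(j)}$.

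For $x=1,\dots,N$ in turn, apply Lemma 2 with
$$\ell_x=(\dim\mathcal G)^N\prod_{x'<x}\dim\mathcal K_{x'}$$
to obtain a space $\mathcal K_x$ and reflections $R_{x,1},\dots,R_{x,V}$ on it. On $\mathcal H=\mathcal G\otimes\mathbb C^N\otimes\mathcal K_1\otimes\cdots\otimes\mathcal K_N$, define
$$\bar R_b=\sum_{x}|x\rangle\langle x|\otimes R_{x,b},\qquad A_j=P_j\otimes\bar R_{b(j)},\qquad\mathcal C=\{A_1,\dots,A_m\}.$$
Here $R_{x,b}$ acts only on $\mathcal K_x$. The $A_j$ are traceless reflections with $\tau(A_iA_j)=0$ for $i\ne j$. In particular, all of them are extreme points.

**The shadow norm.** Let $\mathcal B_b$ be the product of the computational basis of the first $m$ qubits, an eigenbasis of $\gamma_b$, and an eigenbasis of $\bar R_b$. If $b(j)=b$, then $A_j$ is diagonal in $\mathcal B_b$. Otherwise its diagonal vanishes, by anticommutation.

Our ensemble uses a Haar-random basis with probability $1/2$, and otherwise uses $\mathcal B_b$ for a uniform $b$. The Haar part makes $\Gamma$ positive definite. For traceless Hermitian $O$, the Haar moment formulas [3] are
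$$\mathbb E\sum_v\langle v|O|v\rangle|v\rangle\langle v|=\frac O{d+1},\qquad\mathbb E\sum_v\langle v|O|v\rangle^2|v\rangle\langle v|=\frac{\operatorname{tr}(O^2)I+2O^2}{(d+1)(d+2)}.$$
Put $\eta=\frac1{2V}+\frac1{2(d+1)}$. Our ensemble then satisfies $\Gamma[A_j]=\eta A_j$ and $\mathbb E\sum_v\langle v|A_j|v\rangle^2|v\rangle\langle v|=\eta I$. Hence $V_{\mathcal C^*}=1/(4\eta)\le V$.

**Lemma 3.** For every POVM on $n\le n_0$ samples, refined by type as above,
$$\frac1m\sum_{j}\mathbb E_{w\sim q}K(\mu_{\Psi_w,A_j})\le\frac{11n}{V}.$$

*Proof.* Suppose first that $\Psi=\Psi_w$ has distinct types, and order the samples so that $x_1<\dots<x_n$. In each fiber $b$, choose an index $j_b$ maximizing $K(\mu_{\Psi,A_j})$. On sample $l$, the observable $A_{j_b}$ acts as $B_b^{(l)}=P_{j_b}\otimes R_{x_l,b}$.

Fix $k$, and let $f_b$ be the conditional mean of $Y_k$ given the preceding labels under $\mu_{\Psi,A_{j_b}}$. Set it to zero on histories of probability zero. Define the contraction
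$$F_b=f_b\big(B_b^{(1)},\dots,B_b^{(k-1)}\big)\otimes P_{j_b},$$
where the last factor acts on sample $k$. All the $F_b$ act on the same registers: the copies of $\mathcal G$ in samples $1,\dots,k$, and $\mathcal K_{x_l}$ in each sample $l<k$. Their total dimension is at most $\ell_{x_k}$. With $R_{x_k,b}$ acting on sample $k$, we have
$$\operatorname{tr}\big[\Psi(R_{x_k,b}\otimes F_b)\big]=\mathbb E[Y_kf_b]=\mathbb Ef_b^2=\operatorname{tr}\big[\Psi F_b^2\big].$$
So (5) gives $\sum_b\mathbb Ef_b^2\le5$. Summing over $k$ and using (3) yields $\sum_bK(\mu_{\Psi,A_{j_b}})\le5n$. The bound on the fiber sizes makes the average over all $j$ at most $10n/V$.

Types coincide with probability at most $1/(2V)$, and always $K\le n\log2$. This case contributes at most $n/V$. $\blacksquare$

**The lower bound.** Let $\theta=8\epsilon\le1/2$. By (2), (4) and Lemma 3,
$$\frac1m\sum_j\Big[\mathrm{KL}(\mathbb P_{\theta A_j}\|\mathbb P_0)+\mathrm{KL}(\mathbb P_0\|\mathbb P_{\theta A_j})\Big]\le\frac73\theta^2\cdot\frac{11n}V\le\frac{1643\,\epsilon^2n}{V}.\tag{6}$$

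By (1), success under $D_{\theta A_j}$ implies $\tau(\hat HA_j)\ge3/4$. Bessel's inequality gives $\sum_j\tau(\hat HA_j)^2\le1$, so each output satisfies this condition for at most one $j$. Take $j$ uniform. The condition holds with probability at least $1-\delta$ under $\mathbb P_{\theta A_j}$, and at most $1/m$ under $\mathbb P_0$. Data processing gives
$$\frac1m\sum_j\mathrm{KL}(\mathbb P_{\theta A_j}\|\mathbb P_0)\ge\tfrac34\log m-\log2,\qquad\frac1m\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_{\theta A_j})\ge\tfrac34\log\tfrac1\delta-\log2.\tag{7}$$
Since $m/\delta\ge16$, the sum is at least $\frac14\log(m/\delta)$. Comparison with (6) proves Theorem 1. $\blacksquare$

**Remark 1.** Suppose that samples come in batches of prescribed sizes, that no quantum system is kept between batches, and that each batch's labels are revealed once it has been measured. Later measurements may depend on these labels. The same class still requires $\Omega(V\epsilon^{-2}\log(1/\delta))$ samples. Indeed, the history under $\mathbb P_0$ does not depend on $j$. The chain rule, (4) and Lemma 3 therefore bound the second average in (7) by $O(\epsilon^2n/V)$.

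### B. Proof of Theorem 2

The next lemma plays the role that the Gill–Massar inequality [15] plays for separable measurements. Label noise makes the contributions of different samples to the score orthogonal, however entangled $\Psi$ is.

**Lemma 4.** Let $a\mapsto A(a)$ be a smooth map from $\mathbb R^M$ to contractions, with $\|A(a)-A(a')\|\le\Lambda|a-a'|$. For any state $\Psi$ and $0<\theta<1$, the laws $p_a=\mu_{\Psi,\theta A(a)}$ satisfy
$$\sum_y\frac{|\nabla_ap_a(y)|^2}{p_a(y)}\le\frac{\theta^2}{1-\theta^2}\,n\Lambda^2 .$$

*Proof.* Fix $a$. Draw $Z\sim\mu_{\Psi,A(a)}$, and obtain $Y\sim p_a$ by applying the noise $T_\theta$ to $Z$. Let $\omega_k$ be the state of system $k$ conditioned on the outcomes $(Z_l)_{l\ne k}$ of measuring the other systems. Put $g_k=(\operatorname{tr}[\omega_k\,\partial_iA])_{i\in[M]}$. Every derivative of $A$ in a unit direction has norm at most $\Lambda$, so $|g_k|\le\Lambda$.

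Differentiating the product in (2) gives
$$\nabla p_a(y)=\sum_k\mathbb E_Z\Big[\frac{\theta y_k}2\,g_k\prod_{l\ne k}\frac{1+\theta y_lZ_l}2\Big].$$
Equivalently,
$$\frac{\nabla p_a(Y)}{p_a(Y)}=\mathbb E\Big[\sum_k\xi_kg_k\,\Big|\,Y\Big],\qquad\xi_k=\frac{\theta Y_k}{1+\theta Y_kZ_k}.$$
Given $Z$, the $g_k$ are fixed, and the $\xi_k$ are independent with mean zero and variance $\theta^2/(1-\theta^2)$. By Jensen's inequality, the sum in the lemma is at most
$$\mathbb E\Big|\sum_k\xi_kg_k\Big|^2=\frac{\theta^2}{1-\theta^2}\sum_k\mathbb E|g_k|^2\le\frac{\theta^2}{1-\theta^2}\,n\Lambda^2.\qquad\blacksquare$$

**Lemma 5.** There are absolute constants $c_0,C_0>0$ such that, for $1\le M\le d^2$, some smooth odd map $A$ from $\mathbb R^M$ to contractions on $\mathbb C^d$ satisfies:

1. $\|A(a)-A(a')\|\le C_0|a-a'|/\sqrt{\min\{d,M\}}$;
2. $\|A(a)-A(a')\|_\tau\le C_0|a-a'|/\sqrt M$;
3. $\mathbb E\,\tau\big(A(a)A(\operatorname{sgn}a)\big)\ge c_0$ for standard Gaussian $a$, with signs taken coordinatewise.

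*Proof.* Let $G_1,\dots,G_M$ be $d\times d$ matrices with independent real standard Gaussian entries. For a constant $0<\kappa\le1$, put
$$X(a)=\frac1{\sqrt{2dM}}\sum_ia_i(G_i+G_i^{\mathsf T}),\qquad A(a)=\sin(\kappa X(a)).$$
Standard net bounds for Gaussian trilinear and bilinear forms give
$$\mathbb E\sup_{|a|=1}\Big\|\sum_ia_iG_i\Big\|=O(\sqrt M+\sqrt d),\qquad\mathbb E\sup_{|a|=1}\Big\|\sum_ia_iG_i\Big\|_\tau=O\Big(\frac{\sqrt M+d}{\sqrt d}\Big)=O(\sqrt d).$$
By Duhamel's formula, $X\mapsto e^{iX}$ is 1-Lipschitz on Hermitian matrices in both norms, and hence so is the sine. The expected Lipschitz constants of $A$ thus have the orders required in items 1 and 2.

Write $X=X(a)$ and $X'=X(\operatorname{sgn}a)$, and average over both $a$ and the matrices. Then
$$\mathbb E\tau(XX')=(1+1/d)\sqrt{2/\pi},\qquad\mathbb E\tau(X^4)+\mathbb E\tau(X'^4)=O(1).$$
The bounds $|\sin x|\le|x|$ and $|\sin x-x|\le x^2$, with Cauchy–Schwarz, give
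$$\mathbb E\,\tau\big(\sin(\kappa X)\sin(\kappa X')\big)\ge\kappa^2\sqrt{2/\pi}-O(\kappa^3).$$
Fix $\kappa$ so that the right side is at least an absolute constant $2c_0>0$. The expectation over $a$ alone is at most one, so item 3 holds with probability at least $c_0$ over the matrices. For large $C_0$, Markov's inequality makes each of items 1 and 2 fail with probability at most $c_0/3$. Some choice of matrices therefore satisfies all three. $\blacksquare$

Take $\mathcal C=\{A(s):s\in\{\pm1\}^M\}$. Let $\epsilon\le c_0/8$ and $\theta=4\epsilon/c_0\le1/2$. Draw a standard Gaussian $a$ and run a successful learner on $D_{\theta A(a)}$. Let $\mathcal I$ be the mutual information between $a$ and $(w,y)$.

For each $a$, equation (1) shows that, with probability at least $3/4$,
$$\tau(\hat HA(a))\ge\tau\big(A(\operatorname{sgn}a)A(a)\big)-c_0/2 .$$
By item 3, $\mathbb E|\tau(\hat HA(a))|\ge3c_0/8$.

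For a fixed contraction $H$, the function $\tau(HA(a))$ is odd and $C_0/\sqrt M$-Lipschitz. Gaussian concentration [21] gives $\mathbb Ee^{s|\tau(HA(a))|}\le2e^{s^2C_0^2/(2M)}$ for $s>0$. The variational formula for relative entropy then gives
$$\tfrac38c_0s\le\mathcal I+\log2+\frac{s^2C_0^2}{2M}.$$
Optimizing in $s$ yields $\mathcal I\ge9c_0^2M/(128C_0^2)-\log2$. This is $\Omega(M)$ for $M\ge M_0$ with $M_0$ large.

For an upper bound we use the Gaussian logarithmic Sobolev inequality, as in [22]. It states that $\mathbb E[h\log(h/\mathbb Eh)]\le\frac12\mathbb E[|\nabla h|^2/h]$ for smooth positive $h$ [21]. Apply it to $h(a)=\mu_{\Psi_w,\theta A(a)}(y)$, sum over $y$, and average over $w\sim q$. Since $q$ does not depend on $a$, the left side becomes $\mathcal I$. Lemma 4 and item 1 give
$$\mathcal I\le\frac{\theta^2}{2(1-\theta^2)}\cdot\frac{nC_0^2}{\min\{d,M\}}=O\Big(\frac{n\epsilon^2}{\min\{d,M\}}\Big).$$
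The two bounds on $\mathcal I$ prove the theorem. $\blacksquare$

### C. Proof of Theorem 3

We vary the concept so that its observables are highly incompatible on one sample and commute on each of the others. This adapts the hybrid argument of Nisan and Wigderson [24]. It uses lines along matching vectors, as in Efremenko's codes [25].

**The class.** We need an odd integer $p$ and vectors $s_x\in\mathbb Z_p^r$, for $N=4^t$ types $x$, such that
$$\langle s_x,s_{x'}\rangle=0\text{ in }\mathbb Z_p\quad\Longleftrightarrow\quad x=x'.\tag{8}$$
For (a), take $p=r=2t+1$ and $s_x=(x,1)$ for $x\in\{\pm1\}^{2t}$. The inner product is congruent to $-2$ times the Hamming distance, so (8) holds. For (b), take $p=15$. Grolmusz [23] constructs $\exp(\Omega(\log^2r/\log\log r))$ subsets of $[r]$ whose sizes are divisible by 15 and whose pairwise intersection sizes are not. Their indicator vectors give (8) with $r=2^{O(\sqrt{t\log t})}$.

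A sample has a type register of $2t$ qubits and further qubits indexed by $[t]\times\mathbb Z_p$. Let $\sigma_0,\sigma_1,\sigma_2$ be the three nonidentity Pauli matrices. For $j=(\alpha_i,a_i)_{i\le t}\in(\mathbb Z_p^r\times\{0,1,2\})^t$, define
$$A_j=\sum_x|x\rangle\langle x|\otimes\prod_{i=1}^t\sigma_{a_i}^{(i,\langle s_x,\alpha_i\rangle)},$$
where the superscript names the qubit. Let $\mathcal C=\{\pm A_j\}$. There are $2t+tp$ qubits and $\log|\mathcal C|=O(tr\log p)$, as claimed.

**The uncertainty relation.** Let $\Psi$ have distinct types $x_1,\dots,x_n$, let $j$ be uniform, and fix $k$. Substitute $\alpha_i=\beta_i+a_is_{x_k}$. Then $\beta$ and $a$ are independent and uniform. Condition on $\beta$.

On sample $k$, the $t$ measured qubits do not depend on $a$, by (8). On a sample $l<k$, the qubit in row $i$ has position
$$\langle s_{x_l},\beta_i\rangle+a_i\langle s_{x_l},s_{x_k}\rangle .$$
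The three values of $a_i$ give three different positions, since the last inner product is nonzero and $p$ is odd. We can therefore measure all $3t$ relevant single-qubit observables on every earlier sample at once. This measurement does not depend on $a$, and its outcome $Z$ determines the preceding labels for every $a$.

Let $\omega_Z$ be the conditional state of the $t$ measured qubits of sample $k$. Jensen's inequality and Pauli orthogonality give
$$\mathbb E_a\mathbb Ef_k^2\le\mathbb E_Z\,3^{-t}\sum_a\big(\operatorname{tr}[\omega_Z\,\sigma_{a_1}\otimes\cdots\otimes\sigma_{a_t}]\big)^2\le(2/3)^t .$$
By (3), $\mathbb E_jK(\mu_{\Psi,A_j})\le n(2/3)^t$. Pinsker's inequality and the bound on coinciding types now give
$$\mathbb E_j\,\mathrm{TV}(\mathbb P_{A_j},\mathbb P_0)\le\sqrt{\tfrac n2(2/3)^t}+\frac{n^2}{2\cdot4^t}.\tag{9}$$

**The lower bound.** Under $D_{\pm A_j}$, the predictor $\pm A_j$ has zero loss. By (1), any output with loss below $1/2$ reveals the sign through $\tau(\hat HA_j)$. Success therefore requires $\mathrm{TV}(\mathbb P_{A_j},\mathbb P_{-A_j})\ge1/2$. Flipping all labels exchanges these two laws and preserves $\mathbb P_0$. Hence $\mathrm{TV}(\mathbb P_{A_j},\mathbb P_0)\ge1/4$ for every $j$.

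If $n\le\frac1{16}(3/2)^t$, the right side of (9) is at most $\sqrt{1/32}+1/512<1/4$. This is a contradiction. $\blacksquare$

### D. Proof of Proposition 1

Two Weyl operators commute up to a cube root of unity, and their adjoints commute up to the same root. Hence the unitaries $W_a\otimes W_a\otimes W_a^\dagger$ all commute. This is a variant of the measurement of $W_a^{\otimes3}$ used to estimate amplitudes in [17].

Measure these unitaries jointly on three samples. Later, multiply each observed eigenvalue by $y_1y_2y_3$. The result has modulus one and mean $|z_a|^2z_a$, where $z_a=\operatorname{tr}(W_a\Delta)$. By Hoeffding's inequality, $O(t/\epsilon^6)$ triples estimate all these means within $\epsilon^3/4$, with probability at least $3/4$.

The map $\varphi(z)=|z|^2z$ is a bijection of $\mathbb C$, and
$$\operatorname{Re}\big[(\varphi(z)-\varphi(z'))\,\overline{(z-z')}\big]=\tfrac12(|z|^2+|z'|^2)|z-z'|^2+\tfrac12(|z|^2-|z'|^2)^2\ge\tfrac14|z-z'|^4 .$$
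Thus $|\varphi(z)-\varphi(z')|\ge|z-z'|^3/4$, and inverting $\varphi$ estimates every $z_a$ within $\epsilon$. Every loss is then known within $\epsilon/2$, which proves the upper bound.

For a separable POVM, refine the outcomes so that each $\Psi_w$ is a product state. Put $H_a=(W_a+W_a^\dagger)/2$ and $d=3^t$. Every state $\omega$ satisfies $\sum_{a\ne0}|\operatorname{tr}(\omega W_a)|^2\le d-1$. For uniform $a\ne0$, inequality (3) therefore gives $\mathbb E_aK(\mu_{\Psi_w,H_a})\le n/(d+1)$.

Since $\tau(H_a^2)=1/2$, the best loss under $D_{\pm H_a}$ is at most $1/4$. A successful output thus has loss below $1/2$ and reveals the sign. As in Section IV-C, this forces $1/4\le\sqrt{n/(2(d+1))}$, so $n\ge(d+1)/8$. $\blacksquare$

## Conclusion

Among learners that measure before reading the labels, the shadow-norm bound of [1] is worst-case optimal up to a constant, even against arbitrary joint measurements. A general polylogarithmic bound for finite classes is possible only if quantum information survives until labels arrive.

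The dimension needed for this phenomenon is not settled. Theorem 1 uses very large spaces, Theorem 2 matches Fact 1 only when $\log m=\Omega(d)$, and Theorem 3 gives weaker bounds on few qubits. Whether $\Omega(d\epsilon^{-2}\log m)$ holds in dimension $d$ for $m=\mathrm{poly}(d)$ and constant $\epsilon$ remains open.
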